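# Joint Semicontinuity of Higher-Order Adjacent Derivatives in Subanalytic Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order adjacent derivatives are regarded as functions of all their arguments, including the base point and the lower-order directions. For a set-valued map with closed subanalytic graph, the derivatives of all orders are jointly lower semicontinuous at a point if and only if the map is locally defined by a Robinson stable system of finitely many analytic inequalities. They are jointly closed if and only if the graph is locally a finite union of analytic manifolds. For subanalytic vector optimization problems with a Lipschitz, compact-valued feasible map, this gives exact criteria for the weak perturbation map and the profile map, and a normal form for two objectives.

## 1. Introduction

A derivative of a perturbation map is a local model for the way an efficient frontier moves with a parameter. A derivative of order $m$ depends on a base point, on $m-1$ lower-order directions and on a final direction. Since any of these data may be inexact, it is natural to ask when the model is stable with respect to all of them.

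Much is known about computing such derivatives. In [1], Tanino related the contingent derivative of the perturbation map to that of the feasible map, and in [2], Kuk et al. treated weak and proper minimality. Second-order results were given by Wang and Li [3] and recently by Bao and Cao [4]. Continuity of the derivative itself was considered by Li [5] at first order. In [6], Sun and Li studied the closedness and semicontinuity of
$$u\mapsto D^{b(m)}S(\bar x,\bar y,u_1,v_1,\dots,u_{m-1},v_{m-1})(u) \tag{1.1}$$
for the weak perturbation map $S$, with every argument except $u$ fixed.

Dependence on the base point is well understood at first order. Lower semicontinuity of tangent cones is sleekness, or Clarke regularity (see [7, 8]), and all closed convex sets have it. Continuity of tangent cones has been used to recognize $C^1$ manifolds by Ghomi and Howard [9], Kurdyka et al. [10] and Rocha and Sampaio [11]. A different line of work starts from a given constraint system. Uniform error bounds for such systems were studied by Robinson [12] and by Gfrerer and Mordukhovich [13]. In [14], Mohammadi et al. computed second-order tangent sets under an error bound.

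We ask which maps have adjacent derivatives of every order that are semicontinuous in *all* the arguments of (1.1). We have not found this question in the literature. For maps with closed subanalytic graph, and hence for closed semialgebraic ones, the local answer is as follows.

* Joint lower semicontinuity holds exactly when the map can be described by finitely many analytic inequalities with a uniform linear error bound (Theorem 3.6).
* Joint closedness holds exactly when the graph is a finite union of analytic manifolds (Theorem 3.8).

The substance of both statements is necessity. No constraint system is given in advance, and a subanalytic set need not be describable by analytic inequalities at all. The inequalities, their finiteness and the error bound are all obtained from semicontinuity at one base point. In the first statement, no fixed finite number of orders suffices, and subanalyticity cannot be dropped.

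Section 2 contains the definitions and the quoted results. Section 3 proves the two characterizations for set-valued maps. Section 4 applies them to weak perturbation maps and profile maps.

## 2. Preliminaries

The spaces $X$, $Y$ and $E$ are Euclidean. All notions below are local, so sets need only be closed and subanalytic near the point considered. For a closed set $C\subseteq E$, we write $T_C(z)$ for the contingent cone and $\widehat N_C(z)$ for its polar, the regular normal cone. If $z$ is a nearest point of $C$ to $c$, then $c-z\in\widehat N_C(z)$. If a smooth function $g$ has a local maximum on $C$ at $z$, then $\nabla g(z)\in\widehat N_C(z)$.

**Definition 2.1** (see [7]). A set-valued map $R$ on a metric space is *lower semicontinuous* (l.s.c.) at $p$ if, whenever $p_j\to p$ and $v\in R(p)$, there are $v_j\to v$ with $v_j\in R(p_j)$ for large $j$. It is *closed* at $p$ if $p_j\to p$, $v_j\to v$ and $v_j\in R(p_j)$ imply $v\in R(p)$.

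A *jet of order $m$ based at $z$* is a polynomial curve $\gamma(t)=z+tw_1+\dots+t^mw_m$. Jets converge when their coefficients do. Let $J^m(C)$ be the set of jets of order $m$ with $d(\gamma(t),C)=o(t^m)$ as $t\downarrow0$. Thus $J^0(C)=C$.

**Definition 2.2** (see [6, 7]). For $m\ge1$ and $\gamma\in J^{m-1}(C)$, the $m$th-order *adjacent set* is
$$T^{b(m)}_C(\gamma)=\{w\in E:\gamma+t^mw\in J^m(C)\}.$$
For $G:X\rightrightarrows Y$ with closed graph, the $m$th-order *adjacent derivative* is
$$D^{b(m)}G(\gamma)(u)=\{v\in Y:(u,v)\in T^{b(m)}_{\operatorname{Graph}(G)}(\gamma)\}.$$

The coefficients of $\gamma$ are the arguments $(\bar x,\bar y),(u_1,v_1),\dots$ of (1.1). For $\gamma\notin J^{m-1}$, these sets would be empty.

**Definition 2.3.** The map $G$ is *jet-l.s.c.* (resp., *jet-closed*) at $\bar z\in\operatorname{Graph}(G)$ if, for every $m\ge1$, the map
$$(\gamma,u)\mapsto D^{b(m)}G(\gamma)(u),\qquad (\gamma,u)\in J^{m-1}(\operatorname{Graph}(G))\times X, \tag{2.1}$$
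is l.s.c. (resp., closed) at every $(\gamma,u)$ with $\gamma(0)=\bar z$.

Restricting to $m>1$, as in [6], changes nothing, because the second-order derivative at a constant jet is the first-order derivative.

**Definition 2.4** (see [13]). Let $g_1,\dots,g_r$ be functions defined near $\bar z$, and put $\phi=\max\{0,g_1,\dots,g_r\}$. They form a *Robinson stable description* of $G$ at $\bar z$ if there is $\kappa>0$ such that, near $\bar z$,
$$\phi=0\ \text{ on }\operatorname{Graph}(G),\qquad d(y,G(x))\le\kappa\,\phi(x,y). \tag{2.2}$$

In this case the graph is locally $\{g_1\le0,\dots,g_r\le0\}$. Definitions 2.3 and 2.4 apply to a set $C$ by taking $X=\{0\}$. If $G$ is jet-l.s.c., so is the set $\operatorname{Graph}(G)$. Also, $G$ is jet-closed if and only if its graph is.

Bounded subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$, and so are all sets obtained from them by first-order formulas. "Definable" always refers to this structure. We use the following facts; for (S1)–(S4), see [15, 16].

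**(S1)** A definable set is a finite disjoint union of definable analytic submanifolds, and $\dim(\overline A\setminus A)<\dim A$ for $A\neq\emptyset$. Hence a definable set $A$ of dimension $k$ contains a definable $k$-dimensional analytic submanifold $Z$, open in $A$, with $\dim(A\setminus Z)<k$.

**(S2)** If $A$ is definable and $z\in\overline A$, there is an arc $\Gamma$, analytic at $0$, with $\Gamma(0)=z$ and $\Gamma(t)\in A$ for small $t>0$. If $f$ is definable on $(0,\varepsilon)$, then for some integer $n\geq1$ and small $t>0$, $f(t^n)$ is a convergent Laurent series with at most a pole at $0$. In particular, if $f>0$, then $f(t)\ge t^m$ for some $m$ and all small $t$.

**(S3)** If $Z$ and $H\subseteq Z\times\mathbb R^p$ are definable, then the fiber of $\overline H$ over $z\in Z$ is the closure of the fiber of $H$, except on a set of dimension less than $\dim Z$. This follows from definable triviality of the pair $(\overline H,H)$ over $Z$.

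**(S4)** A closed subanalytic set of dimension $k$ is the image of a $k$-dimensional analytic manifold under a proper analytic map [15, Theorem 0.1].

**(S5)** Let $\alpha:(\mathbb R^k,0)\to(\mathbb R^k,0)$ be an analytic germ whose Jacobian determinant is not identically zero. If $\psi$ is a formal power series and $\psi\circ\alpha$ converges, then $\psi$ converges (see [17, 18]).

## 3. Joint Semicontinuity of Adjacent Derivatives of Set-Valued Maps

We begin with sufficiency, which does not need subanalyticity. Formula (3.1) below is the usual tangent set formula under an error bound; see [14] for the second order.

**Proposition 3.1.** *Suppose that $G$ has closed graph and a Robinson stable description of class $C^m$ at $\bar z$. Then the map (2.1) is l.s.c. at every $(\gamma,u)$ with $\gamma(0)=\bar z$.*

*Proof.* Put $C=\operatorname{Graph}(G)$. Near $\bar z$, the functions $\phi$ and $d(\cdot,C)$ bound each other up to constant factors. So a jet $\delta$ of order $n\le m$ based near $\bar z$ lies in $J^n(C)$ exactly when, for each $i$, the Taylor polynomial of degree $n$ of $g_i\circ\delta$ is zero or has a negative first nonzero coefficient.

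For $\gamma\in J^{m-1}(C)$, let $I(\gamma)$ be the set of $i$ with $g_i(\gamma(t))=o(t^{m-1})$. Let $b_i(\gamma)$ be the $m$th Taylor coefficient of $g_i\circ\gamma$. It follows that
$$T^{b(m)}_C(\gamma)=\{w:\langle\nabla g_i(\gamma(0)),w\rangle+b_i(\gamma)\le0,\ i\in I(\gamma)\}. \tag{3.1}$$

Let $(\gamma_j,u_j)\to(\gamma,u)$ and $v\in D^{b(m)}G(\gamma)(u)$. Taylor coefficients depend continuously on the jet, so $I(\gamma_j)\subseteq I(\gamma)$ for large $j$. By (3.1), there are positive $\varepsilon_j\to0$ such that, for each large $j$,
$$\phi\big(\gamma_j(t)+t^m(u_j,v)\big)\le\varepsilon_jt^m\quad\text{for all small }t>0.$$
By (2.2), there are $v_{j,t}$ with $\|v_{j,t}-v\|\le\kappa\varepsilon_j$ and $\gamma_j(t)+t^m(u_j,v_{j,t})\in C$. Let $v_j$ be a cluster point of $v_{j,t}$ as $t\downarrow0$. Then $(u_j,v_j)$ satisfies the inequalities (3.1) for $\gamma_j$. Hence $v_j\in D^{b(m)}G(\gamma_j)(u_j)$, and $v_j\to v$. □

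For the converse we must continue pieces of $C$ analytically through the base point, which we place at the origin.

**Definition 3.2.** Fix orthonormal coordinates $E=\mathbb R^k\times\mathbb R^l$. A *sheet* is a bounded definable $k$-dimensional analytic submanifold $Z$ whose tangent spaces are graphs of linear maps $\mathbb R^k\to\mathbb R^l$ of norm at most $1/2$. Near each $z=(a,b)\in Z$, the sheet is the graph of an analytic map $\psi_z$.

The sheet has *bounded derivatives* if, for every $q$, $D^q\psi_z(a)$ stays bounded as $z\to0$ in $Z$. A *branch* of $Z$ is an analytic germ $\psi:(\mathbb R^k,0)\to(\mathbb R^l,0)$ which coincides with $\psi_{z_j}$ near $a_j$ for some sequence $z_j=(a_j,b_j)\to0$ in $Z$.

By compactness of the Grassmannian, every bounded definable analytic submanifold is a finite union of relatively open subsets, each of which is a sheet in suitable coordinates. The next lemma is a standard kind of application of (S4) and (S5).

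**Lemma 3.3.** *Near $0$, a sheet with bounded derivatives is covered by the graphs of finitely many of its branches.*

*Proof.* We may assume that $k\ge1$ and $0\in\overline Z$. By (S4), $\overline Z=\pi(M)$, where $M$ is a compact $k$-dimensional analytic manifold and $\pi=(\alpha,\beta)$ is analytic. Delete the components of $M$ on which $\pi$ never has rank $k$. Their images have zero $k$-dimensional measure, so the remaining compact image is still $\overline Z$.

The set $\overline Z\setminus Z$ is closed and has dimension less than $k$. Hence the set $M'$ of points of rank $k$ that are mapped into $Z$ is open and dense in $M$. Near $p'\in M'$, the map $\alpha$ is a local diffeomorphism and $\beta=\psi_{\pi(p')}\circ\alpha$.

Fix $p\in\pi^{-1}(0)$ and take $p_j\to p$ in $M'$. After passing to a diagonal subsequence, the Taylor coefficients of $\psi_{\pi(p_j)}$ at $\alpha(p_j)$ converge to those of a formal series $\psi$ with $\psi(0)=0$. Passing to the limit in the chain rule shows that the Taylor series of $\beta$ at $p$ is $\psi\circ\alpha$. By (S5), $\psi$ converges. Thus $\beta=\psi\circ\alpha$ on a neighborhood of $p$. In particular, $\psi=\psi_{\pi(p_j)}$ near $\alpha(p_j)$ for large $j$, so $\psi$ is a branch.

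Finitely many such neighborhoods cover $\pi^{-1}(0)$. By compactness, they cover the preimage of a neighborhood of $0$. □

The following lemma turns lower semicontinuity into analytic inequalities.

**Lemma 3.4.** *Let $C$ be closed, subanalytic and jet-l.s.c. at $0$. Let $Z\subseteq C$ be a sheet, and let $Q\subseteq\mathbb R^l$ be a closed convex pointed cone, possibly $\{0\}$. Suppose that every $z\in Z$ has a neighborhood in which*
$$(a,b)\in C\ \Longrightarrow\ b-\psi_z(a)\in Q. \tag{3.2}$$
*Then the following hold.*

(i) *$Z$ has bounded derivatives.*

(ii) *If $\psi$ is a branch of $Z$ and $\langle e,r\rangle>0$ for all $r\in Q\setminus\{0\}$, then $\langle e,b-\psi(a)\rangle\ge0$ for all $(a,b)\in C$ near $0$.*

*Proof.* Let $z=(a,b)\in Z$, and let $p$ be a polynomial curve in $\mathbb R^k$ with $p(0)=0$ and $\deg p<m$. Write
$$\psi_z(a+p(t))=b+\sum_{i\ge1}c_it^i,\qquad \gamma_{z,p}(t)=\Big(a+p(t),\ b+\sum_{1\le i<m}c_it^i\Big).$$
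Then $\gamma_{z,p}\in J^{m-1}(C)$. Apply (3.2) to points $\gamma_{z,p}(t)+t^m(w',w'')+o(t^m)$ of $C$ and divide by $t^m$. This gives
$$(w',w'')\in T^{b(m)}_C(\gamma_{z,p})\ \Longrightarrow\ w''-D\psi_z(a)w'-c_m\in Q. \tag{3.3}$$

(i) The adjacent set at the zero jet contains $0$. So if $\gamma_{z,p}\to0$ along a sequence, lower semicontinuity and (3.3) give $d(-c_m,Q)\to0$. If $m$ is odd, replacing $p(t)$ by $p(-t)$ also gives $d(c_m,Q)\to0$. Since $Q$ is closed and pointed, $d(c,Q)+d(-c,Q)$ is at least a positive multiple of $\|c\|$. Therefore
$$m\text{ odd},\quad\gamma_{z,p}\to0\quad\Longrightarrow\quad c_m\to0. \tag{3.4}$$

Suppose that (i) fails, and let $q\ge2$ be the least order of an unbounded derivative. By polarization, there are a sequence $z=(a,b)\to0$ in $Z$ and unit vectors $u$ such that
$$\psi_z(a+su)=b+\sum_{i\ge1}h_is^i,$$
where $h_1,\dots,h_{q-1}$ are bounded and $\lambda:=\|h_q\|\to\infty$. The index of the sequence is suppressed.

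If $q$ is odd, take $m=q$ and $p(t)=\lambda^{-1/q}tu$. Then $\gamma_{z,p}\to0$ and $\|c_q\|=1$, contrary to (3.4).

If $q$ is even, take $m=q+1$, $\varepsilon=\lambda^{-1/(2q-1)}$ and
$$p^\pm(t)=(\varepsilon^2t\pm\varepsilon t^2)u.$$
Since $\lambda\varepsilon^{2q}=\varepsilon\to0$, both jets $\gamma_{z,p^\pm}$ tend to $0$. Their next coefficients are
$$c^\pm_{q+1}=\varepsilon^{2q+2}h_{q+1}\pm q\varepsilon^{2q-1}h_q+o(1).$$
Hence $\|c^+_{q+1}-c^-_{q+1}\|\to2q$, again contrary to (3.4).

(ii) Suppose that the assertion is false. By (S2), there is an analytic arc $(a(t),b(t))$ starting at $0$ which, for small $t>0$, lies in $C$ and satisfies $\langle e,b(t)-\psi(a(t))\rangle<0$. Thus, for some $m\ge1$,
$$b(t)-\psi(a(t))=t^mr+O(t^{m+1}),\qquad r\ne0,\quad\langle e,r\rangle\le0. \tag{3.5}$$
Let $\gamma$ be the Taylor polynomial of degree $m-1$ of the arc, let $p$ be the first component of $\gamma$, and let $(w',w'')\in T_C^{b(m)}(\gamma)$ be the $m$th coefficient of the arc. If $\psi(p(t))=\sum\bar c_it^i$, then (3.5) says that
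$$\gamma=\Big(p,\ \sum_{i<m}\bar c_it^i\Big),\qquad r=w''-D\psi(0)w'-\bar c_m.$$

Take $z_j\to0$ as in the definition of a branch. Then $\gamma_{z_j,p}\to\gamma$, and the corresponding coefficients $c_m$ tend to $\bar c_m$. By lower semicontinuity, $(w',w'')$ is a limit of elements of $T^{b(m)}_C(\gamma_{z_j,p})$. Passing to the limit in (3.3) gives $r\in Q$. Hence $\langle e,r\rangle>0$, which contradicts (3.5). □

Next we show that finitely many of these inequalities suffice and give an error bound.

**Proposition 3.5.** *A closed subanalytic set $C$ which is jet-l.s.c. at $0$ has an analytic Robinson stable description at $0$.*

*Proof.* After intersecting with a closed ball, we may assume that $C$ is definable. Call an analytic germ $g$ *valid* if $g\le0$ on $C$ near $0$. For a finite family $\mathcal G$ of valid germs, put
$$\Lambda(z)=\operatorname{conv}\big(\{0\}\cup\{\nabla g(z):g\in\mathcal G,\ g(z)=0\}\big).$$
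The map $\Lambda$ has closed graph. In a sufficiently small open ball about $0$, consider the definable set
$$B=\{z\in C:\ \nu\notin\|\nu\|\Lambda(z)\text{ for some }\nu\in\widehat N_C(z)\}.$$
Choose the family and the ball so that $k=\dim B$ is minimal, where $\dim\emptyset=-1$. In Steps 1–3 we assume that $k\ge0$ and reach a contradiction.

*Step 1: the directions in which $C$ leaves $B$.* Take $Z\subseteq B$ as in (S1), and put
$$H=\{(z,\theta,\rho):z\in Z,\ \theta\perp T_zZ,\ \|\theta\|=1,\ \rho>0,\ z+\rho\theta\in C\}.$$
After removing a closed definable set of smaller dimension from $Z$, we may assume that the conclusion of (S3) holds at every $z\in Z$. Let
$$\Theta(z)=\{\theta:(z,\theta,0)\in\overline H\}.$$
This is a compact set of unit vectors orthogonal to $T_zZ$. It describes the normal cone of $C$ along $Z$ in the sense of Hironaka [19], and it has two properties.

(a) $\Theta(z)\subseteq T_C(z)$, by (S3).

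(b) If $c_j\to z$ with $c_j\in C\setminus Z$, and $\zeta_j$ is a nearest point of $Z$ to $c_j$, then all cluster points of $(c_j-\zeta_j)/\|c_j-\zeta_j\|$ lie in $\Theta(z)$. This follows from the definition of $H$.

Put $\sigma_z(\nu)=\max_{\theta\in\Theta(z)}\langle\nu,\theta\rangle$, with $\max\emptyset=-\infty$. Then
$$\widehat N_C(z)=\{\nu\perp T_zZ:\sigma_z(\nu)\le0\}. \tag{3.6}$$
The inclusion "$\subseteq$" follows from (a) and $Z\subseteq C$. For the reverse inclusion, let $c_j\to z$ in $C$ and write $c_j-z=(c_j-\zeta_j)+(\zeta_j-z)$. Both summands are $O(\|c_j-z\|)$. Using (b) for the first and $\nu\perp T_zZ$ for the second, we obtain $\langle\nu,c_j-z\rangle\le o(\|c_j-z\|)$.

*Step 2: normals that are already generated.* We claim that, for $z\in Z$,
$$\mu\perp T_zZ,\quad\sigma_z(\mu)=0\quad\Longrightarrow\quad\mu\in\|\mu\|\Lambda(z). \tag{3.7}$$
We may assume that $\|\mu\|=1$. Choose $\theta\in\Theta(z)$ with $\langle\mu,\theta\rangle=0$. By (a), there are $\rho_j\downarrow0$ with $d(z+\rho_j\theta,C)=o(\rho_j)$. Let $z_j=z+\rho_jd_j$ be a nearest point of $C$ to $z+\rho_j(\theta+\mu)$. Then
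$$\nu_j:=\theta+\mu-d_j\in\widehat N_C(z_j),\qquad\|\nu_j\|\le1+o(1).$$
All cluster points of $d_j$ lie in $T_C(z)$, so (3.6) gives $\liminf\langle\mu,\nu_j\rangle\ge1$. Hence $\nu_j\to\mu$ and $d_j\to\theta$.

Since $\theta\notin T_zZ$, the points $z_j$ eventually lie outside $Z$. As $Z$ is open in $B$, they eventually lie outside $B$. Thus $\nu_j\in\|\nu_j\|\Lambda(z_j)$, and (3.7) follows in the limit.

*Step 3: lowering the dimension.* Put $\eta=1/20$. Let $z\in Z$, and let $\nu\in\widehat N_C(z)$ be a unit vector.

Suppose first that $\Theta(z)$ contains $\theta_1,\theta_2$ with $\|\theta_1-\theta_2\|\ge\eta$. The unit vector $h$ in the direction of $\theta_1-\theta_2$ satisfies $\langle h,\theta_1\rangle=-\langle h,\theta_2\rangle\ge1/40$. Therefore
$$\sigma_z(\nu)\le0\le\sigma_z(\nu\pm40h).$$
So $\nu$ lies on a segment whose endpoints are zeros of $\sigma_z$ in $(T_zZ)^\perp$ of norm at most $41$. By (3.7), $\nu\in41\Lambda(z)$.

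Now consider the other points of $Z$. The space of $k$-planes is compact, and so is the space of $k$-planes with a unit normal. Hence, up to a set of dimension less than $k$, these points are covered by finitely many definable open subsets $Z'$ of $Z$. Each $Z'$ is a sheet in suitable coordinates and is of one of two types.

*Type 1: $\Theta(z)=\emptyset$ for all $z\in Z'$.* By (b), $C$ coincides with $Z'$ near each point of $Z'$. Apply Lemma 3.4 with $Q=\{0\}$, and then Lemma 3.3. We obtain finitely many branches $\psi$ whose graphs cover $Z'$ near $0$, and all the germs
$$\pm(b_i-\psi_i(a)),\qquad i=1,\dots,l,$$
are valid. Add them to the family.

At $z\in Z'$ near $0$, the germs belonging to some branch vanish. Their gradients are then regular normals, so they are orthogonal to $T_zZ$. Their $\mathbb R^l$-components are the standard basis vectors and their negatives. A vector orthogonal to $T_zZ$ is determined by its $\mathbb R^l$-component. Thus $\nu$ is a nonnegative combination of these gradients with coefficient sum at most $l$.

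*Type 2: $\Theta(z)\ne\emptyset$ for all $z\in Z'$, and there is a fixed unit vector $e\in\mathbb R^l$ with $\|\theta-(0,e)\|\le2\eta$ for all $z\in Z'$ and $\theta\in\Theta(z)$.* By (b), every $(a,b)\in C\setminus Z$ close to $z\in Z'$ has the form $\zeta+\rho\theta$, where $\zeta\in Z$ is close to $z$, $\rho>0$ and $\|\theta-(0,e)\|\le3\eta$. Since $\psi_z$ is locally $1$-Lipschitz,
$$\|b-\psi_z(a)-\rho e\|\le6\eta\rho=0.3\rho.$$
Hence (3.2) holds with $Q=\{r:2\langle e,r\rangle\ge\|r\|\}$. Lemmas 3.3 and 3.4 give finitely many branches $\psi$ whose graphs cover $Z'$ near $0$, and the germs $g=-\langle e,b-\psi(a)\rangle$ are valid. Add them to the family.

At $z\in Z'$ near $0$, one such $g$ vanishes. Its gradient $n=(D\psi(a)^{T}e,-e)$ is orthogonal to $T_zZ$ and has norm at most $2$. For $\theta\in\Theta(z)$ we have $\langle n,\theta\rangle\le-1+4\eta\le-1/2$. Therefore $\sigma_z(\nu-2n)\ge0$, and $\sigma_z(\nu-sn)=0$ for some $s\in[0,2]$. By (3.7),
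$$\nu\in5\Lambda(z)+s\nabla g(z).$$

Multiply every member of the enlarged family by $\max\{41,l\}$. The new sets $\Lambda(z)$ contain the old ones. Near $0$, they also contain all unit regular normals at the points treated above. In a smaller ball, the new set $B$ therefore has dimension less than $k$. This contradicts minimality, so $B=\emptyset$.

*Step 4: the error bound.* We pass from bounded multipliers to an error bound in the usual way; compare [13, Theorem 3.3]. Let $c\notin C$ be close to $0$, and let $z$ be a nearest point of $C$. The unit vector $\nu=(c-z)/\|c-z\|$ lies in $\Lambda(z)$. Hence some $g\in\mathcal G$ satisfies $g(z)=0$ and $\langle\nabla g(z),\nu\rangle\ge1$. Consequently,
$$g(c)\ge\|c-z\|-O(\|c-z\|^2)\ge\tfrac12d(c,C),$$
uniformly for $c$ near $0$. This proves (2.2) with $\kappa=2$. □

**Theorem 3.6.** *Let $G:X\rightrightarrows Y$ have closed subanalytic graph, and let $\bar z\in\operatorname{Graph}(G)$. The following are equivalent.*

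(i) *$G$ is jet-l.s.c. at $\bar z$.*

(ii) *$G$ has an analytic Robinson stable description at $\bar z$.*

(iii) *For every $m$, $G$ has a Robinson stable description of class $C^m$ at $\bar z$. The functions, their number, the constant and the neighborhood may depend on $m$.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Proposition 3.1.

Assume (i), and put $C=\operatorname{Graph}(G)$. Proposition 3.5 gives analytic functions with $\phi=0$ on $C$ and $d(\cdot,C)\le\kappa\phi$ near $\bar z$.

Since $0\in D^{b(1)}G(\bar z)(0)$, there is $\delta>0$ such that $D^{b(1)}G(z)(u)$ meets the unit ball whenever $z\in C$, $\|z-\bar z\|\le\delta$ and $\|u\|\le\delta$. Therefore every $(x^*,y^*)\in\widehat N_C(z)$ at such a point satisfies $\delta\|x^*\|\le\|y^*\|$. So no limiting normal at $\bar z$ has the form $(x^*,0)$ with $x^*\ne0$.

By the Mordukhovich criterion [8, Theorem 9.40], $G$ has the Aubin property. That is, for some $L$, we have $d(y',G(x))\le L\|x-x'\|$ for $(x',y')\in C$ near $\bar z=(\bar x,\bar y)$ and $x$ near $\bar x$. Taking for $(x',y')$ a nearest point of $C$ to $(x,y)$, we obtain
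$$d(y,G(x))\le(1+L)\,d((x,y),C)\le(1+L)\kappa\,\phi(x,y)$$
near $\bar z$. This is (ii). □

In particular, for these maps, jet-lower semicontinuity at one point implies it at all nearby points of the graph. By (3.1), it also forces every adjacent derivative at those points to have a convex polyhedral graph.

**Corollary 3.7.** *Let $C$ be closed, subanalytic and jet-l.s.c. at $\bar z$, with local dimension $k$ there. Then, near $\bar z$, $C$ lies in a $k$-dimensional analytic submanifold $M$. Moreover, $C$ and $M$ coincide near each point of some sequence $z_j\to\bar z$ in $C$.*

*Proof.* Let $\bar z=0$. By (S1), there is a $k$-dimensional sheet which is open in $C$ and has $0$ in its closure. Apply Lemma 3.4 with $Q=\{0\}$. By Lemma 3.3, the sheet has a branch $\psi$. Since $e$ is arbitrary in Lemma 3.4(ii), the graph of $\psi$ contains $C$ near $0$. □

We turn to closedness.

**Theorem 3.8.** *Let $C$ be closed and subanalytic, and let $\bar z\in C$.*

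(i) *$C$ is jet-closed at $\bar z$ if and only if, near $\bar z$, it is a finite union of analytic submanifolds through $\bar z$, possibly of different dimensions.*

(ii) *$C$ is both jet-closed and jet-l.s.c. at $\bar z$ if and only if it is an analytic submanifold near $\bar z$.*

*Proof.* Let $\bar z=0$. By induction on $m$, jet-closedness means that, for every $m$, each limit of jets in $J^m(C)$ that is based at $0$ belongs to $J^m(C)$.

Let $M=\{f=0\}$, where $f$ is a smooth submersion. A jet $\gamma$ based near $0$ lies in $J^m(M)$ exactly when the Taylor coefficients of $f\circ\gamma$ vanish up to order $m$. This is a closed condition. If it fails, then $d(\gamma(t),M)\ge ct^m$ for some $c>0$ and small $t$. Hence $J^m$ of a finite union of manifolds is the union of their sets $J^m$. This proves sufficiency in (i). Together with Proposition 3.1, applied to the components of $\pm f$, it proves sufficiency in (ii).

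Now assume that $C$ is jet-closed at $0$.

*Step 1: if an analytic manifold $M$ through $0$ is contained in $C$ near each point of a sequence $z_j\to0$ in $M$, then $M\subseteq C$ near $0$.* Otherwise (S2) gives an analytic arc $\Gamma$ in $M$ with $\Gamma(0)=0$ and $d(\Gamma(t),C)\ge t^m$ for some $m$ and small $t>0$. Translate $\Gamma$ to $z_j$ in a chart of $M$. The Taylor polynomials of degree $m$ of the translated arcs belong to $J^m(C)$ and converge to that of $\Gamma$. Hence $d(\Gamma(t),C)=o(t^m)$, a contradiction.

Together with Corollary 3.7, this proves necessity in (ii).

*Step 2: every sheet $Z$ that is open in $C$ has bounded derivatives.* Otherwise (S2) gives an analytic arc $\Gamma(t)=(a(t),b(t))$, starting at $0$ and lying in $Z$ for $t>0$, along which some derivative is unbounded. Let $q\ge2$ be the least order of such a derivative.

After replacing $t$ by a power of $t$, the functions $D^i\psi_{\Gamma(t)}(a(t))$ are analytic at $0$ for $i<q$, and the one with $i=q$ has a pole. Put
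$$h_i(t)=\frac1{i!}D^i\psi_{\Gamma(t)}(a(t))[u,\dots,u],$$
where $u\in\mathbb R^k$ is chosen so that $h_q$ has a pole. Let $r=\lim_{t\downarrow0}h_q(t)/\|h_q(t)\|$.

Fix $n\ge1$ and put $m=nq$. For small $\varepsilon>0$, let $\delta=\|h_q(\varepsilon)\|^{-1/q}$. Consider the arc in $Z$ that starts at $\Gamma(\varepsilon)$ and has first component $a(\varepsilon+t)+\delta t^nu$. Its second component is
$$b(\varepsilon+t)+\sum_{1\le i<q}\delta^it^{ni}h_i(\varepsilon+t)+\delta^qt^mh_q(\varepsilon)+O(t^{m+1}).$$
As $\varepsilon\downarrow0$, we have $\delta\to0$, and the Taylor coefficients of the middle sum tend to $0$. Jet-closedness therefore gives
$$d\big(\Gamma(t)+t^m(0,r),C\big)=o(t^m). \tag{3.8}$$

On the other hand, let $\rho(t)$ be the supremum of the radii $\rho\le1$ such that
$$\|b-b(t)\|\le\|a-a(t)\|\quad\text{for all }(a,b)\in C\text{ with }\|(a,b)-\Gamma(t)\|<\rho.$$
This function is definable. It is positive for small $t>0$ because $Z$ is a sheet open in $C$. By (S2), $\rho(t)\ge t^{m_0}$ for some $m_0$ and small $t$. This contradicts (3.8) when $nq>m_0$.

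*Step 3: conclusion.* Partition a bounded definable neighborhood of $0$ in $C$ as in (S1). The pieces are locally closed, so their interiors relative to $C$ have dense union. Thus finitely many sheets, each open in $C$, have dense union near $0$. By Step 2 and Lemma 3.3, $C$ is locally covered by the graphs of finitely many of their branches. By Step 1, these graphs are locally contained in $C$. □

The next example shows that Theorem 3.6 needs both all orders and subanalyticity.

**Example 3.9.** Let $X=Y=\mathbb R$ and $G(x)=\{0,f(x)\}$, where $f(x)=x^q$ and $q\ge2$. Let $m<q$. At a jet $\gamma$ based at $0$, we have $D^{b(m)}G(\gamma)(u)=\{0\}$. If $(\gamma_j,u_j)\to(\gamma,u)$, then each $\gamma_j$ is a jet of one of the two smooth curves. The $m$th Taylor coefficient along that curve supplies $v_j\in D^{b(m)}G(\gamma_j)(u_j)$ with $v_j\to0$. So joint lower semicontinuity holds at $0$ for all $m<q$.

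Nevertheless, $G$ does not even have a $C^1$ Robinson stable description at $0$. If a $C^1$ function $g$ is nonpositive on the graph, then
$$g(x,f(x)/2)\le o(|f(x)|),\qquad\text{whereas}\qquad d(f(x)/2,G(x))=|f(x)|/2.$$
For $f(x)=e^{-1/x^2}$ with $f(0)=0$, the same arguments give a map that is jet-l.s.c. at $0$ and has no such description.

## 4. Joint Semicontinuity of Adjacent Derivatives for the Weak Perturbation Map

Let $K\subseteq Y$ be a pointed closed convex subanalytic cone with nonempty interior. Let the feasible map $F:X\rightrightarrows Y$ have subanalytic graph. We assume that, near $\bar x$, it has nonempty compact values and is Lipschitz in the Hausdorff metric. Its profile map is $F+K$, and its weak perturbation map is
$$S(x)=\operatorname{WMin}_KF(x)=F(x)\setminus(F(x)+\operatorname{int}K).$$
Fix $\bar z=(\bar x,\bar y)\in\operatorname{Graph}(S)$. No domination or minicompleteness assumption is imposed.

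Choose $\bar e\in\operatorname{int}K$ and write $y=p+s\bar e$ with $p\perp\bar e$, so that $\bar y=\bar p+\bar s\bar e$. The Pascoletti–Serafini scalarization [20] has the value function
$$V(x,p)=\min\{s:p+s\bar e\in F(x)+K\}.$$
For $x$ near $\bar x$, this function is finite. It is Lipschitz because $F$ is Lipschitz and $K$ contains a ball about $\bar e$. Moreover,
$$F(x)+K=\{p+s\bar e:s\ge V(x,p)\},\qquad S(x)=\{p+s\bar e\in F(x):s=V(x,p)\}. \tag{4.1}$$
Since $F$ is locally bounded, both maps have closed subanalytic graphs near $\bar z$.

We first identify the Robinson stable systems in one unknown.

**Lemma 4.1.** *Let $W$ be a Euclidean space, and let $P:W\rightrightarrows\mathbb R$ have closed graph containing $(0,0)$. Then $P$ has an analytic Robinson stable description at $(0,0)$ if and only if its graph is locally given by*
$$\max_i\alpha_i(w)\le s\le\min_j\beta_j(w),$$
*where $\alpha_i,\beta_j$ are finitely many analytic functions which vanish at $0$ and satisfy $\alpha_i\le\beta_j$ near $0$. Either family may be empty.*

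*Proof.* For such a map, $d(s,P(w))=\max_{i,j}\{0,\alpha_i(w)-s,s-\beta_j(w)\}$ near $(0,0)$. This proves sufficiency.

Conversely, take an analytic description and discard the functions that are negative at $(0,0)$. Suppose that $\partial_sg_i(0,0)=0$. For $(w,s)$ near $(0,0)$, a nearest point $s'\in P(w)$ to $s$ is near $0$ by (2.2). Hence
$$g_i(w,s)\le g_i(w,s)-g_i(w,s')\le\frac{d(s,P(w))}{2\kappa}.$$
So $g_i$ never attains the maximum defining $\phi$ at nearby points off the graph, and it can be discarded too.

By the implicit function theorem, each remaining inequality reads $s\ge\alpha_i(w)$ or $s\le\beta_j(w)$. Finally, $\alpha_i\le\beta_j$ near $0$ because $d(0,P(w))\to0$ as $w\to0$. □

**Theorem 4.2.** *Under the assumptions of this section, the following hold.*

(i) *$S$ is jet-l.s.c. at $\bar z$ if and only if it has an analytic Robinson stable description there.*

(ii) *$S$ is jet-closed at $\bar z$ if and only if its graph is locally a finite union of analytic submanifolds through $\bar z$.*

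(iii) *$S$ has both properties if and only if its graph is locally $\{f(x,y)=0\}$, where $f$ is analytic and $D_yf(\bar z)$ is surjective.*

*Proof.* Parts (i) and (ii) follow from Theorems 3.6 and 3.8.

If $S$ has both properties, its graph is locally an analytic manifold by Theorem 3.8(ii). As in the proof of Theorem 3.6, first-order lower semicontinuity makes its tangent space at $\bar z$ project onto $X$. For a defining submersion $f$, this is the surjectivity of $D_yf(\bar z)$.

Conversely, if $D_yf(\bar z)$ is surjective, the components of $\pm f$ form a Robinson stable description by the implicit function theorem. Now (i) and (ii) apply. □

For two objectives, the frontier must be a single analytic arc, possibly reduced to a point.

**Theorem 4.3.** *Suppose in addition that $\dim Y=2$. Then $S$ is jet-l.s.c. at $\bar z$ if and only if, near $\bar z$,*
$$S(x)=\Big\{\Phi(x,\tau):\ \tau\text{ near }0,\ \ \max_i\alpha_i(x)\le\tau\le\min_j\beta_j(x)\Big\}. \tag{4.2}$$
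*Here $\Phi$ is analytic, $\Phi(\bar x,0)=\bar y$ and $\partial_\tau\Phi(\bar x,0)\ne0$. The $\alpha_i$ and $\beta_j$ form finite, possibly empty, families of analytic functions which vanish at $\bar x$ and satisfy $\alpha_i\le\beta_j$ near $\bar x$.*

*Proof.* Suppose that $S$ is jet-l.s.c. at $\bar z$. By (4.1), its graph has dimension at most $\dim X+1$. The manifold $M$ of Corollary 3.7 has tangent space projecting onto $X$, again by first-order lower semicontinuity. If $\dim M=\dim X$, replace $M$ by $M+\mathbb R(0,\bar e)$. In either case, $M$ is locally parametrized by $(x,\Phi(x,\tau))$ with $\Phi$ as stated.

Let $P(x)$ be the set of $\tau$ in a small closed interval about $0$ with $\Phi(x,\tau)\in S(x)$. Let $g_1,\dots,g_r$ be the description given by Theorem 4.2(i). For $(x,\tau)$ near $(\bar x,0)$, a nearest point of $S(x)$ to $\Phi(x,\tau)$ is close to $\bar y$. It therefore has the form $\Phi(x,\tau')$, and
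$$|\tau-\tau'|\le c\,\|\Phi(x,\tau)-\Phi(x,\tau')\|$$
for a constant $c$. Hence the functions $g_i(x,\Phi(x,\tau))$ form a Robinson stable description of $P$. Lemma 4.1 gives (4.2).

Conversely, assume (4.2), and choose $n\in Y$ independent of $\partial_\tau\Phi(\bar x,0)$. Then $(x,\tau,\xi)\mapsto(x,\Phi(x,\tau)+\xi n)$ is an analytic chart that preserves $x$. In this chart, the functions $\pm\xi$, $\alpha_i(x)-\tau$ and $\tau-\beta_j(x)$ form a Robinson stable description of $S$. □

For the profile map, there is an explicit criterion for any number of objectives.

**Theorem 4.4.** *Under the assumptions of this section, $F+K$ is jet-l.s.c. at $\bar z$ if and only if $V$ is the maximum of finitely many analytic functions near $(\bar x,\bar p)$.*

*Proof.* Put $P(x,p)=[V(x,p),\infty)$. By (4.1), $P$ and $F+K$ have the same graph. Since $V$ is Lipschitz, the quantities
$$d(p+s\bar e,F(x)+K)\quad\text{and}\quad d(s,P(x,p))=\max\{0,V(x,p)-s\}$$
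bound each other up to constant factors. So the two maps have the same Robinson stable descriptions. Apply Theorem 3.6 and, after a translation, Lemma 4.1. The values of $P$ are upper half-lines, so no functions $\beta_j$ occur, and the condition becomes $V=\max_i\alpha_i$. □

We close with examples that separate these properties.

**Example 4.5.** Let $X=\mathbb R$, $K=\mathbb R^2_+$ and $\bar z=0$.

(a) Let $F(x)=\{(\tau,-\tau):0\le\tau\le x^2\}$, so that $S=F$. By Theorem 4.3, $S$ is jet-l.s.c., although the frontier collapses to a point at $x=0$. By Theorem 4.2(iii), it is not jet-closed. Its graph has dimension two, while its contingent cone at $0$ is a line. Hence no smooth system of equations and inequalities describing the graph satisfies the Mangasarian–Fromovitz condition at $0$. That condition therefore cannot replace Robinson stability in our theorems.

(b) Let $F(x)=\{(0,0),(x^q,-x^q)\}$ with $q\ge2$. Then $S=F$ is jet-closed by Theorem 4.2(ii). As in Example 3.9, its derivatives are jointly l.s.c. at all orders below $q$, but $S$ is not jet-l.s.c.

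(c) Let $F(x)=[0,1]^2$ for all $x$. Then $S(x)$ consists of two edges meeting at the origin. By Theorems 4.2 and 4.3, $S$ is neither jet-closed nor jet-l.s.c., although each map (1.1) is constant in $u$. The profile map is constantly $\mathbb R^2_+$ and is jet-l.s.c.
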